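# Approximate Equilibria of Network Aggregative Games with Self-Loops: Exact Bounds on Undirected and Lazy Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Network Aggregative (NA) game, each agent plays a matrix game against a weighted average of strategies. When the network has a self-loop, this average includes the agent's own strategy. Hussain and Belardinelli state that such games always have a Nash equilibrium. We show that this is false and determine what can replace it.

Call a directed cycle, together with a self-loop at one of its agents, a *lasso*. A network guarantees a Nash equilibrium exactly when it has no lasso. If the aggregate can change the payoff of an action by at most one, then some profile has weighted mean regret at most $\tau$, the least weight of a set of arcs meeting every lasso. Our main result is a matching lower bound. With the number of actions unrestricted, the worst case is exactly $\tau$ on every undirected network (agents weighted by degree), and on every directed network whose self-weights are at least $1/2$. On any network with $N$ agents, it is within a factor $O(\log^2 N)$ of $\tau$.

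On undirected networks with common self-weight $w\in(0,1)$, the value is $\min\{w,(1-w)/2\}$. We show that beating it by a constant is NP-hard, even for games that have an exact equilibrium. For $w\le 1/3$, Fictitious Play meets this bound whenever it converges.

## KEYWORDS

Network Games, Approximate Nash Equilibria, Non-concave Games, Feedback Sets, Fictitious Play

## 1 INTRODUCTION

Learning in large populations becomes tractable when each agent responds to a summary of what the population does. Often the agent contributes to that summary, as a driver contributes to traffic or a firm to total supply. An agent who accounts for this contribution has a payoff that is quadratic in its own mixed strategy, and Nash's theorem no longer applies.

Hussain and Belardinelli [11] study this situation in Network Aggregative (NA) games with matrix payoffs, where an agent's influence on its own summary is a self-loop. Their Lemma 1 asserts that a Nash equilibrium always exists. Their guarantees for Fictitious Play (FP), namely convergence to Nash equilibria in zero-sum games and no regret in all games, assume that there are no self-loops. The existence claim in fact fails with two agents and two actions (Example 1). This leads to our question:

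*On a given network with self-loops, how close to equilibrium can the agents be guaranteed to come, by any method at all?*

**Model and Contributions.** We use the model of [11], scaled so that the aggregate changes the payoff of any fixed action by at most one. A profile is measured by its *exploitability*, a weighted mean of the agents' regrets. For each network we seek the smallest exploitability that can be guaranteed in every game, with any number of actions.

The obstruction is a *lasso*: a directed cycle with a self-loop at one of its agents. The least weight $\tau$ of a set of arcs meeting every lasso is an upper bound (Lemma 1). Our main result, Theorem 1, constructs games showing that $\tau$ is the exact answer in two cases.

- On undirected networks, with agents weighted by degree, $\tau$ is exact and is given by a minimum cut.
- On *lazy* networks, where every self-weight is at least $1/2$, $\tau$ is exact and equals the weight of a minimum feedback arc set.

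On the remaining networks we determine the answer up to a factor $O(\log^2N)$.

We then show that it is NP-hard to distinguish games with an exact equilibrium from games that are nearly as bad as the worst case (Theorem 2). This holds on undirected networks with a common self-weight, bounded degree and boundedly many actions. Finally, we find the exact loss in the guarantees of [11] for FP when self-loops are allowed (Proposition 1).

**Related Work.** **Network Aggregative Games** were introduced in [17], with convex costs. In aggregative games with $N$ agents, it is standard that ignoring one's own influence gives an $O(1/N)$-Nash equilibrium [16]. Approximate equilibria of non-convex aggregative games are constructed in [14]. These results are upper bounds. Our Corollary 2 shows that, for matrix payoffs and $N\ge3$, the guarantee $1/N$ is optimal over all profiles, including its constant. We know of no earlier bound that is exact network by network.

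**Non-existence of equilibria** for agents who dislike randomising is known from Crawford [4], and Example 1 uses the same mechanism. Deciding existence is hard in the related class of imperfect-recall games [19]. Lower bounds for approximate equilibria that are pure or have small support appear in [1, 3, 7]. We use the digraphs of [1], which rest on a theorem of Haight [9]. Our agents may use supports of any size, so those lower bounds do not apply directly.

**Fictitious Play** converges in zero-sum network games [6]. Its continuous time regret is analysed in [11, 15], whose envelope argument we reuse. FP for agents who do not maximise expected utility is studied in [13].

## 2 PRELIMINARIES

### 2.1 Network Aggregative Games

**Definition 1 (Network).** *A* network *on $\mathcal N=\{1,\dots,N\}$, $N\ge2$, consists of a row stochastic matrix $W=(w^{\mu\nu})$ and a positive probability vector $\pi$. Its* arcs *are $\mathcal E=\{(\mu,\nu):w^{\mu\nu}>0\}$, self-loops included. The* weight *of an arc is $c^{\mu\nu}=\pi^\mu w^{\mu\nu}$, and $c(F)$ is the total weight of $F\subseteq\mathcal E$. The network is* undirected *if $c^{\mu\nu}=c^{\nu\mu}$ for all $\mu,\nu$, and* lazy *if every* self-weight *$w^{\mu\mu}$ is at least $1/2$.*

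We say that $\mu$ *observes* $\nu$ if $(\mu,\nu)\in\mathcal E$. The vector $\pi$ serves only to average regrets. Undirected networks are the weighted undirected graphs, with $W$ the normalised adjacency matrix and $\pi$ proportional to weighted degree.

**Definition 2 (NA Game).** *Each agent $\mu$ has a matrix $A^\mu\in\mathbb R^{n\times n}$ and chooses $x^\mu$ in the simplex $\Delta$ on $n$ actions. Its* reference *and its payoff are*
$$\sigma^\mu=\sum_\nu w^{\mu\nu}x^\nu,\qquad u^\mu(x)=x^\mu\cdot A^\mu\sigma^\mu .$$

**Definition 3 (Regret).** *The* regret *of $\mu$ and the* exploitability *of the profile $x$ are*
$$r^\mu(x)=\max_{y\in\Delta}u^\mu(y,x^{-\mu})-u^\mu(x),\qquad R(x)=\sum_\mu\pi^\mu r^\mu(x).$$
*The profile is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) if $r^\mu(x)\le\epsilon$ for all $\mu$. It is a Nash equilibrium (NE) if this holds with $\epsilon=0$.*

*Remark 1.* As in [11, Definition 3], a deviation also changes the term $w^{\mu\mu}x^\mu$ of the reference. If the reference is instead held fixed, one obtains a Wardrop equilibrium, which always exists by Kakutani's theorem. □

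**Example 1.** Let $0<w<1$, $n=2$ and
$$W=\begin{bmatrix}w&1-w\\1&0\end{bmatrix},\qquad A^1=I,\qquad A^2=-I.$$
The payoff of agent 1 is strictly convex in $x^1$, so in an NE agent 1 plays a pure action. Agent 2 then plays the other action. Agent 1 earns $w$, but would earn $1$ by switching. Hence there is no NE, contrary to [11, Lemma 1].

### 2.2 Lassos

Throughout, a *cycle* of the network is a simple directed cycle on at least two agents. A *feedback arc set* is a set of arcs that meets every cycle.

**Definition 4 (Lasso).** *A* lasso *consists of the arcs of a cycle and a self-loop at one of its agents, called the* root. *We write $\tau$ for the least weight of a set $F\subseteq\mathcal E$ that meets every lasso.*

The fractional version $\tau^*$ is the minimum of $\sum c^{\mu\nu}\ell^{\mu\nu}$ over arc lengths $\ell\ge0$ that give every lasso length at least one. By linear programming duality, $\tau^*$ is also the maximum of $\sum_L\lambda_L$ over *packings*. These are weights $\lambda_L\ge0$ on lassos with $\sum_{L\ni(\mu,\nu)}\lambda_L\le c^{\mu\nu}$ for every arc.

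### 2.3 Assumptions

**Assumption 1.** Any two entries in the same row of $A^\mu$ differ by at most one. This is a Lipschitz normalisation in the spirit of [3], and every game satisfies it after scaling. Equivalently,
$$u^\mu(x)=\sum_\nu w^{\mu\nu}\,x^\mu\cdot M^\mu x^\nu-p^\mu\cdot x^\mu, \tag{1}$$
where $M^\mu$ has entries in $[0,1]$ and $p^\mu$ is an arbitrary vector of action costs.

**Assumption 2.** The number of actions $n$ is finite and common to all agents, but is otherwise unrestricted.

For a fixed network, we study
$$X=\sup_{\text{games}}\ \min_x R(x),$$
where the supremum is over NA games that satisfy these assumptions.

## 3 APPROXIMATE EQUILIBRIA IN NETWORK AGGREGATIVE GAMES

We begin with the replacement for the existence claim. We then give a reduction that is used in all of our lower bounds.

**Lemma 1 (Existence of approximate NE).** *Let $F\subseteq\mathcal E$ meet every lasso. Every NA game has a profile $x$ with*
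$$r^\mu(x)\le\sum_{\nu:(\mu,\nu)\in F}w^{\mu\nu}\quad\text{for all }\mu.$$
*In particular, $X\le\tau$.*

*Proof.* Delete from (1) the terms indexed by $F$. We construct an NE of this truncated game. Order the strongly connected components of $(\mathcal N,\mathcal E\setminus F)$ so that each agent observes only its own and earlier components, and fix strategies in that order.

In a component with one agent, that agent maximises a continuous function on $\Delta$. In a larger component, every agent lies on a cycle that avoids $F$, so none has a remaining self-loop. The payoffs there are those of a finite game, and Nash's theorem applies.

At every profile, the terms deleted from $u^\mu$ sum to a number between $0$ and $\sum_{\nu:(\mu,\nu)\in F}w^{\mu\nu}$. Restoring them raises the gain from any deviation by at most that amount. □

Lemma 3 of [11] writes each NA game as a network game. We need a reduction in the other direction. An *arc game* has a finite action set $Z$, a matrix $M^{\mu\nu}\in[0,1]^{Z\times Z}$ for each arc, and payoffs
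$$U^\mu(y)=\sum_\nu w^{\mu\nu}\,y^\mu\cdot M^{\mu\nu}y^\nu-p^\mu\cdot y^\mu .$$
Its regrets $r_U^\mu$ and exploitability $R_U$ are as in Definition 3.

A *colouring* is a map $\chi:\mathcal N\to[K]$ such that, for each $\mu$, the agent $\mu$ and the other agents it observes have pairwise distinct colours. We may always take $K=N$. On an undirected network of maximum degree $d$, greedy colouring gives $K\le d^2+1$.

**Lemma 2.** *For every arc game and every colouring, there is an NA game on the same network, with $K|Z|$ actions and satisfying Assumption 1, such that $\min_xR(x)\ge\min_yR_U(y)$.*

*Proof.* Take the action set $[K]\times Z$ and put
$$A^\mu_{(a,z),(b,z')}=M^{\mu\nu}_{zz'}-p^\mu_z-P\,\mathbf 1[a\ne\chi(\mu)],\qquad P=2\max_\nu\frac{\sum_\mu c^{\mu\nu}}{\pi^\nu}.$$
In the first term, $\nu$ is the agent of colour $b$ that $\mu$ observes. The term is zero if there is no such agent. Assumption 1 holds because only this term depends on the column.

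Given a profile $x$, let $y^\nu$ be the marginal of $x^\nu$ on $Z$, and let $\phi^\nu$ be the probability that $\nu$ uses a colour other than $\chi(\nu)$. Then
$$u^\mu(x)\le U^\mu(y)+\sum_\nu w^{\mu\nu}\phi^\nu-P\phi^\mu .$$
If $\mu$ deviates to a strategy $y'$ played in its own colour, it earns at least $U^\mu(y',y^{-\mu})-\sum_\nu w^{\mu\nu}\phi^\nu$. Therefore
$$R(x)\ge R_U(y)+\sum_\nu\phi^\nu\Big(P\pi^\nu-2\sum_\mu c^{\mu\nu}\Big)\ge R_U(y).\qquad\square$$

## 4 THE LASSO BOUND IS EXACT ON UNDIRECTED AND LAZY NETWORKS

In Lemma 1, agents simply ignore some of their arcs. Our main result shows that, on undirected and on lazy networks, no other choice of profile has a better guarantee.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) On every undirected network,*
$$X=\tau=\min_{S\subseteq\mathcal N}\Big\{\sum_{\mu\in S}c^{\mu\mu}+\sum_{\{\mu,\nu\}\not\subseteq S}c^{\mu\nu}\Big\}, \tag{2}$$
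*where the second sum is over unordered pairs of distinct agents.*

*(b) On every lazy network, $X=\tau$, and this is the least weight of a feedback arc set. More generally, if all self-weights are at least $w\in(0,1/2]$, then $X\ge\frac{w}{1-w}\tau$.*

*(c) On every network, $X\ge\tau^*/2\ge\tau/O(\log^2N)$.*

By Lemma 2, it suffices in each case to construct arc games.

### 4.1 Undirected Networks

Each edge will carry two games of hide-and-seek, one in each direction. An agent who hides predictably creates regret on its edges, while one who hides unpredictably loses the reward on its self-loop. A maximum flow decides how the weight of each edge is divided between its two games, as in the theory of graph orientations [10].

*Proof of Theorem 1(a).* Let $\kappa$ be the minimum in (2).

**Step 1: $\tau\le\kappa$.** Given $S$, order the agents with $S$ first, as a single block, followed by the others one at a time. Let $F$ contain the self-loops in $S$ and every arc from an earlier block to a later one. A cycle that avoids $F$ lies inside $S$, so $F$ meets every lasso. Its weight is the expression in braces.

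**Step 2: dividing the edges.** An *edge* is a pair $\{\mu,\nu\}$ of distinct agents with $c^{\mu\nu}>0$. Build a flow network with three kinds of link:

- from a source to each edge $\{\mu,\nu\}$, with capacity $c^{\mu\nu}$;
- from each edge to its two endpoints, with infinite capacity;
- from each agent $\mu$ to a sink, with capacity $c^{\mu\mu}$.

The cheapest cut that has exactly the agents of $S$ on the source side costs the expression in braces. The maximum flow therefore has value $\kappa$. Assign the unused capacity of each edge to either endpoint. This gives numbers $f^{\mu\nu}\ge0$ with
$$f^{\mu\nu}+f^{\nu\mu}=c^{\mu\nu},\qquad\sum_\mu\min\{c^{\mu\mu},f^\mu\}\ge\kappa,\quad\text{where }f^\mu=\sum_{\nu\ne\mu}f^{\mu\nu}. \tag{3}$$
The total weight of the edges is $C=\sum_\mu f^\mu\le1/2$.

**Step 3: the game.** Fix a colouring and an integer $k$, and let $Z=[k]^K$. Write $z_\nu$ for coordinate $\chi(\nu)$ of $z$. When $\mu$ plays $z$, it hides at $z_\mu$ and searches for each neighbour $\nu$ at $z_\nu$. There are no action costs. Put $M^{\mu\mu}_{zz'}=\mathbf 1[z_\mu=z'_\mu]$ and, for each arc with $\nu\ne\mu$,
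$$c^{\mu\nu}M^{\mu\nu}_{zz'}=f^{\mu\nu}\,\mathbf 1[z_\mu\ne z'_\mu]+f^{\nu\mu}\,\mathbf 1[z_\nu=z'_\nu].$$
These matrices have entries in $[0,1]$, and $M^{\mu\nu}_{zz'}+M^{\nu\mu}_{z'z}=1$ for $\nu\ne\mu$.

**Step 4: the bound.** Fix any profile $y$, and let $q^\mu$ be the probability of the most likely hiding place of $\mu$. Two independent draws of that hiding place agree with probability at most $q^\mu$. Hence
$$\sum_\mu\pi^\mu U^\mu(y)\le C+\sum_\mu c^{\mu\mu}q^\mu. \tag{4}$$
Consider the pure deviations in which $\mu$ searches for each neighbour at that neighbour's most likely hiding place. Each of them earns the full reward on the self-loop. Averaging over the $k$ hiding places of $\mu$ shows that
$$\pi^\mu\max_{y'}U^\mu(y',y^{-\mu})\ge c^{\mu\mu}+\Big(1-\frac1k\Big)f^\mu+\sum_{\nu\ne\mu}f^{\nu\mu}q^\nu. \tag{5}$$
Sum (5) over $\mu$, subtract (4) and apply (3):
$$R_U(y)\ge\sum_\mu\big[c^{\mu\mu}(1-q^\mu)+f^\mu q^\mu\big]-\frac Ck\ \ge\ \kappa-\frac1{2k}.$$
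Letting $k\to\infty$ gives $X\ge\kappa$. With Lemma 1 and Step 1, we have $\kappa\le X\le\tau\le\kappa$. □

*Remark 2.* Here $P=2$ in Lemma 2, so the resulting NA games have entries in $[-2,1]$. If one requires all entries to lie in $[0,1]$, the worst case on an undirected network is therefore between $\tau/3$ and $\tau$. □

### 4.2 Lazy Networks

Suppose that each agent names an integer and is paid for exceeding the agents it observes. The losing arcs then form a feedback arc set, and any agent can win all of its arcs by deviating. We need a finite game with the same features. For pure profiles, the following result provides one.

**Fact 1 (Anbalagan et al. [1]).** *For every $g$ there is a finite digraph in which every directed cycle has length at least $g$, and every set of at most $g$ vertices has a common in-neighbour.*

Mixed profiles raise a further difficulty. A deviation that defeats the likely actions of the neighbours may lose the payoff previously earned against their many unlikely actions. We give each action a *level*, so that at a small cost a deviation keeps all of its previous wins.

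*Proof of Theorem 1(b).* Fix an integer $H\ge2$, and let $D$ be the digraph of Fact 1 with $g=NH+1$. Let $Z=V(D)\times[H]$. Say that $(v,h)$ *beats* $(v',h')$ if $D$ has a directed walk from $v$ to $v'$ of length between $1$ and $h$. Put
$$M^{\mu\mu}_{zz'}=\mathbf 1[z=z'],\qquad M^{\mu\nu}_{zz'}=\mathbf 1[z\text{ beats }z']\ \ (\nu\ne\mu),\qquad p^\mu_{(v,h)}=h/H.$$

Fix a profile $y$ and draw actions $z^\nu\sim y^\nu$ independently. Call an action of $\nu$ *heavy* if $y^\nu$ gives it probability at least $1/H$, and *light* otherwise. There are at most $NH$ heavy actions over all agents.

**Step 1: the deviation.** For $z=(v,h)$, choose a vertex $v^+$ with an arc to $v$ and to the vertex of every heavy action. Let $z^+=(v^+,h+1)$ if $h<H$, and $z^+=(v^+,1)$ if $h=H$. We claim that
$$U^\mu(z^+,y^{-\mu})\ge w^{\mu\mu}+\sum_{\nu\ne\mu}w^{\mu\nu}\Pr[z^\nu\text{ is heavy, or }z\text{ beats }z^\nu]-\frac{h+1}H. \tag{6}$$
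If $h<H$, this holds because $z^+$ beats every heavy action and everything that $z$ beats. If $h=H$, the left side is at least $w^{\mu\mu}-1/H$ and the right side is at most $w^{\mu\mu}-1/H$.

Average (6) over $z\sim y^\mu$ and subtract $U^\mu(y)$. Since $\|y^\mu\|_2^2\le\Pr[z^\mu\text{ is heavy}]+1/H$, we obtain
$$r_U^\mu(y)\ge w^{\mu\mu}\Pr[z^\mu\text{ is light}]+\sum_{\nu\ne\mu}w^{\mu\nu}\Pr[z^\nu\text{ is heavy and not beaten by }z^\mu]-\frac2H. \tag{7}$$

**Step 2: a random feedback arc set.** Let $F$ consist of the arcs $(\mu,\nu)$, $\mu\ne\nu$, for which $z^\mu$ is light, or $z^\nu$ is heavy and not beaten by $z^\mu$. Put $\theta=w/(1-w)\le1$. By hypothesis $w^{\mu\mu}\ge\theta\sum_{\nu\ne\mu}w^{\mu\nu}$, so (7) gives
$$R_U(y)\ge\theta\,\mathbb E[c(F)]-2/H.$$

Suppose that a cycle of the network avoids $F$. Every agent on it has an outgoing arc outside $F$, so all of their actions are heavy. Each of these actions therefore beats the next. Joining the walks gives a closed walk in $D$ of positive length at most $NH$, which is impossible.

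Thus $F$ is always a feedback arc set. If $\varphi$ is the least weight of such a set, letting $H\to\infty$ gives $X\ge\theta\varphi$. A feedback arc set meets every lasso, so $\varphi\ge\tau$. On a lazy network we may take $\theta=1$, and then $\varphi\le X\le\tau\le\varphi$. □

### 4.3 Arbitrary Networks

Here we place a copy of Jordan's cyclic matching pennies game [12] on each lasso of a packing. To compare $\tau^*$ with $\tau$, we use the rounding theorem for subset feedback sets.

**Fact 2 (Even, Naor, Schieber and Sudan [5]).** *Consider a digraph on $N$ vertices with arc weights $c\ge0$ and a vertex set $T$. Suppose that arc lengths $\ell\ge0$ give every cycle through $T$ length at least one. Then some set of arcs of weight $O(\log^2N)\sum_ac_a\ell_a$ meets all cycles through $T$.*

*Proof of Theorem 1(c).* We may assume that there is a lasso. Let $\lambda$ be an optimal packing. An action $z$ consists of one sign $z_L\in\{\pm1\}$ for each lasso $L$, and there are no action costs. For every arc, put
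$$c^{\mu\nu}M^{\mu\nu}_{zz'}=\sum_{L\ni(\mu,\nu)}\lambda_L\,\frac{1\pm z_Lz'_L}2,$$
with the minus sign exactly when $\mu$ is the root of $L$ and $\nu\ne\mu$. The packing constraints ensure that the entries lie in $[0,1]$.

Fix a profile $y$ and a lasso $L$. Name its agents $\mu_0,\dots,\mu_t$, where $\mu_j$ observes $\mu_{j-1}$ and the root $\mu_0$ observes $\mu_t$. Let $s_j$ be the mean of $z_L$ under $y^{\mu_j}$. For each agent, consider the pure deviation that chooses each sign optimally. The contribution of $L$ to the $\pi$-weighted gains is $\lambda_LG_L/2$, where
$$G_L=(1-s_0^2)+(|s_t|+s_0s_t)+\sum_{j=1}^t\big(|s_{j-1}|-s_js_{j-1}\big).$$
Negating all the $s_j$ leaves $G_L$ unchanged, so assume $s_0\ge0$. Writing $s^+=\max\{s,0\}$, we have
$$|s_t|+s_0s_t\ge s_t^+,\qquad |s_{j-1}|-s_js_{j-1}\ge s_{j-1}^+-s_j^+ .$$
The sum telescopes, giving $G_L\ge1-s_0^2+s_0\ge1$. Hence $R_U(y)\ge\tau^*/2$.

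Now take optimal lengths $\ell$ in the definition of $\tau^*$. Let $T$ be the set of agents with a self-loop of length less than $1/2$. Every cycle through $T$ has length at least $1/2$, so Fact 2 applies to $2\ell$ on the network without its self-loops. Add to the resulting set all self-loops outside $T$, which weigh at most $2\tau^*$. The union meets every lasso, so $\tau\le O(\log^2N)\,\tau^*$. □

### 4.4 Consequences for Existence

**Corollary 1.** *Every NA game on a given network has an NE if and only if the network has no lasso.*

*Proof.* If there is no lasso, apply Lemma 1 with $F=\emptyset$. Otherwise $\tau^*>0$, and Theorem 1(c) applies. □

**Corollary 2.** *On every network, $X\le1/3$. On an undirected network with all self-weights equal to $w$,*
$$X=\min\{w,(1-w)/2\}.$$
*If also $w\le1/3$, then every game on that network has a $w$-NE, and for each $\epsilon<w$ some game has no $\epsilon$-NE.*

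*Proof.* Let $s$ be the total weight of the self-loops, and order the agents. The self-loops, the forward arcs and the backward arcs each meet every lasso. Hence $\tau\le\min\{s,(1-s)/2\}\le1/3$.

With common self-weight $w$ we have $s=w$. The expression in braces in (2) is at least $w\,\pi(S)+\frac{1-w}2(1-\pi(S))$, which gives the formula. The last claim follows from Lemma 1, with $F$ the set of self-loops, and from $\max_\mu r^\mu\ge R$. □

For example, suppose that $N\ge3$ agents all respond to the population average, so that $w^{\mu\nu}=1/N$. The best $\epsilon$ that can be guaranteed is then exactly $1/N$.

**Corollary 3.** *Every NA game has a profile with $r^\mu\le\min\{w^{\mu\mu},1-w^{\mu\mu}\}$ for all $\mu$. Conversely, suppose that $\psi(0)=0$ and that every NA game has a profile with $r^\mu\le\psi(w^{\mu\mu})$ for all $\mu$. Then $\psi(w)\ge\min\{w,1-w\}$ for all $w\in(0,1)$.*

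*Proof.* For each agent, put in $F$ either its self-loop or all of its other outgoing arcs, whichever weighs less. Then $F$ meets every lasso at its root, and Lemma 1 applies.

For the converse, the network of Example 1 with $\pi\propto(1,1-w)$ is undirected and has $\tau=\pi^1\min\{w,1-w\}$. The assumed guarantee gives $X\le\pi^1\psi(w)$, and Theorem 1(a) completes the proof. □

## 5 CONSEQUENCES FOR COMPUTATION AND LEARNING

### 5.1 Hardness when an Equilibrium Exists

One might hope to beat Corollary 2 efficiently on those games that do have an NE. We show that this is impossible unless P = NP, using the hardness of Label Cover.

**Fact 3 ([2, 18]; bounded degree as in [8]).** *For every $\delta>0$ there are constants $d$ and $Q$ for which the following is NP-hard. The input is a graph with degrees between $1$ and $d$, and a constraint on the pair of labels in $[Q]$ at the ends of each edge. The task is to distinguish the case where some labelling satisfies every constraint from the case where every labelling satisfies at most a fraction $\delta$ of them.*

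**Theorem 2.** *Fix a rational $w\in(0,1)$ and $\delta>0$. There are constants $n$ and $d$ for which the following holds. For NA games with $n$ actions that satisfy Assumption 1, on undirected networks of degree at most $d$ with all self-weights $w$, it is NP-hard to distinguish between these cases:*

*(i) the game has a pure NE;*

*(ii) every profile has $R(x)\ge\min\{w,(1-w)/2\}-\delta$.*

*Proof.* Take an instance from Fact 3. Give each vertex self-weight $w$, divide the weight $1-w$ equally among its neighbours, and let $\pi$ be proportional to degree. The network is undirected, and all its edges have the same weight.

Use the arc game of Section 4.1 with $f^{\mu\nu}=c^{\mu\nu}/2$, $k=\lceil1/\delta\rceil$ and $K=d^2+1$. Then $f^\mu=\pi^\mu(1-w)/2$, so (3) holds with $\kappa=\min\{w,(1-w)/2\}$. Append a label to each action. Whenever the labels of two neighbours satisfy their constraint, raise the entries of both $M^{\mu\nu}$ and $M^{\nu\mu}$ to $1$. Lemma 2 produces, in polynomial time, an NA game with $n=Kk^KQ$ actions.

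Suppose that some labelling satisfies every constraint. Let each agent play a pure action with that label and its own colour. Each agent earns $1$, and no matrix entry exceeds $1$, so this is an NE.

Suppose instead that every labelling satisfies at most a fraction $\delta$ of the constraints. The same bound holds in expectation under any mixed profile, so the right side of (4) grows by at most $\delta C$. Inequality (5) still holds, because entries have only increased. By Lemma 2, every profile has $R\ge\kappa-C/k-\delta C\ge\kappa-\delta$. □

By Corollary 2, the constant in (ii) cannot be raised. For $w\ge1/3$ and fixed $n$, it is also attained in polynomial time. Apply Lemma 1 with $F$ the set of forward arcs in any ordering, so that each agent in turn solves a quadratic programme of fixed dimension.

### 5.2 Fictitious Play with Self-Loops

Following [11], a *Continuous Time Fictitious Play* (CTFP) is a measurable path of profiles $m(t)$, with references $\sigma^\mu(t)$, such that
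$$m^\mu(t)\in\arg\max_{y\in\Delta}\ y\cdot A^\mu\!\int_0^t\sigma^\mu(s)\,ds\quad\text{for almost all }t\ge1.$$
Its average regret, with deviations evaluated as in Definition 3, is
$$\mathrm{Reg}^\mu(t)=\max_{y\in\Delta}\frac1t\int_0^t\big[u^\mu(y,m^{-\mu}(s))-u^\mu(m(s))\big]\,ds .$$

**Proposition 1.** *Under Assumption 1, every CTFP satisfies $\limsup_{t\to\infty}\mathrm{Reg}^\mu(t)\le w^{\mu\mu}$. If its time average converges to $\bar x$, then $r^\mu(\bar x)\le w^{\mu\mu}$. For each self-weight in $(0,1)$, neither bound can be lowered, even in two-agent zero-sum games that have an NE.*

*Proof.* Assumption 1 gives
$$u^\mu(y,x^{-\mu})=y\cdot A^\mu\sigma^\mu+w^{\mu\mu}\,y\cdot A^\mu(y-x^\mu)\le y\cdot A^\mu\sigma^\mu+w^{\mu\mu}. \tag{8}$$
Let $Y(t)=A^\mu\int_0^t\sigma^\mu$ and $V=\max_iY_i$. At almost every time, $\dot V=\dot Y_i$ for each maximiser $i$, since $V-Y_i$ has a minimum there. Hence $\dot V=u^\mu(m)$ for almost all $t\ge1$, and (8) gives $\mathrm{Reg}^\mu(t)\le w^{\mu\mu}+O(1/t)$.

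If the time average converges to $\bar x$, any action that is not a best response to the limiting reference is eventually unused. So $\bar x^\mu$ is a best response to that reference, and (8) gives $r^\mu(\bar x)\le w^{\mu\mu}$.

For sharpness, take $0<\delta<w<1$ and
$$W=\begin{bmatrix}w&1-w\\w-\delta&1-w+\delta\end{bmatrix},\qquad A^1=-A^2=\begin{bmatrix}0&1\\-\delta&1-\delta\end{bmatrix}.$$
Then $u^1=-u^2=(w-\delta)x^1_2+(1-w)x^2_2$, and the unique NE is the action pair $(2,1)$. Against any fixed reference, however, agent 1 strictly prefers action 1 and agent 2 strictly prefers action 2. Every CTFP therefore plays $(1,2)$ at almost all $t\ge1$. Both the limiting average regret and the regret at the limit equal $w-\delta$ for agent 1. □

So neither convergence to an NE nor zero regret, in the sense of Definition 3, survives the addition of self-loops. Nevertheless, on undirected networks with common self-weight $w\le1/3$, any limit of FP is a $w$-NE. By Corollary 2, no learning rule can guarantee a smaller $\epsilon$ in all games.

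## 6 CONCLUDING REMARKS

Lassos are the only obstruction to Nash equilibria in NA games with matrix payoffs. On undirected and on lazy networks, the least weight needed to meet them all is exactly the worst-case exploitability. On undirected networks with a common self-weight, it is also NP-hard to do better by a constant when an equilibrium exists.

Three questions remain open. First, for directed networks that are not lazy we have determined $X$ only up to the factors in Theorem 1(b) and (c). Second, on undirected networks with common self-weight $w>1/3$, the best guarantee on the *largest* regret lies between $(1-w)/2$ and $\min\{w,1-w\}$, and we do not know its value. Third, our exact bounds are approached as the number of actions grows, and the worst case for a fixed number of actions may be smaller.
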